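\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{obs}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A two-player voting game in the plane with no value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two candidates, Alice and Bob, simultaneously choose points of $\R^d$. Each member of a finite set $S\subset\R^d$ votes for the nearer candidate in Euclidean distance, equidistant voters abstain, and the candidate with more votes wins. As the game is symmetric, one might expect that Alice can secure even odds by choosing her point at random. We show that this is false for every $d\geq2$. There are a set $S$, consisting of an odd number of distinct points in the plane, and a constant $\delta>0$, such that against any probability distribution used by Alice, Bob has a point at which his probability of winning exceeds his probability of losing by at least $\delta$. So the spatial model of elections need not have a mixed equilibrium, or even a value, although there are only two issues, preferences are Euclidean and the candidates are unconstrained. The set we construct is not in general position.
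\end{abstract}

\section{Introduction}

Let $S$ be a finite set of distinct points in $\R^d$, called \emph{voters}. For $a,b\in\R^d$, put
\[
P(a,b)=\sgn\Big(\#\{v\in S:|a-v|<|b-v|\}-\#\{v\in S:|b-v|<|a-v|\}\Big).
\]
This is $1$, $0$ or $-1$ according as Alice, standing at $a$, wins, draws or loses an election against Bob, standing at $b$.

When $d=1$, Alice cannot lose if she stands at a median of $S$ \cite{Black}. Stylianou \cite{Sty} characterizes, for every $d$, the sets for which she has a point that cannot lose, in terms of the balance of voters on the lines through that point. Conditions of this kind go back to Plott \cite{Plott}; see also \cite{EH,BGM}. They are very restrictive: for an odd number $n\ge3$ of voters and $d\geq2$, they hold only on a nowhere dense set of configurations. So a candidate who must reveal her position usually loses.

In the model of Downs \cite{Downs} the candidates move simultaneously, and Alice may randomize. This leads to the following question. Is there always a probability measure $\nu$ with $\int P(a,b)\,d\nu(a)\geq0$ for every $b$? With finitely many possible positions, the minimax theorem provides one, known as a maximal lottery (see \cite{Fishburn}). Here there are infinitely many positions and $P$ is discontinuous, and Sion and Wolfe \cite{SW} showed that discontinuous games may have no value.

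Several positive results are known. Kramer \cite{Kramer} proved that a mixed equilibrium exists for vote-maximizing candidates and a continuum of voters. Duggan \cite{Duggan} proved existence for three voters, and gave an example with nine voters in which a hypothesis of his existence theorem fails. Duggan and Jackson \cite{DJ} obtained an equilibrium for any number of voters by making the behaviour of indifferent voters part of the solution, in the manner of Simon and Zame \cite{SZ}. Barelli, Govindan and Wilson \cite{BGW} obtained equilibria under special tie-breaking rules and assumptions on preferences. One can also allow finitely additive strategies \cite{KPS}. These results do not decide the question above, and we know of no published work that does. We show that the answer is negative as soon as the median voter theorem stops applying.

\begin{theorem}\label{thm:main}
For every $d\geq2$ there are a finite set $S\subset\R^d$ with $|S|$ odd, and a constant $\delta>0$, such that for every Borel probability measure $\nu$ on $\R^d$ there is $b\in\R^d$ with
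\[
\int P(a,b)\,d\nu(a)\leq-\delta .
\]
\end{theorem}

By symmetry, the lower value of the game is at most $-\delta$ and its upper value is at least $\delta$. Hence it has no value, no mixed equilibrium, and no mixed $\varepsilon$-equilibrium with $\varepsilon<\delta$. The theorem also holds if equidistant voters toss fair coins instead of abstaining (Remark \ref{rem:coin}).

We will construct $S$ together with mixed strategies $\mu_\varepsilon$ for Bob, such that every fixed point does badly against $\mu_\varepsilon$ once $\varepsilon$ is small. In Section 2 we show that the median lines of a planar set can be prescribed almost arbitrarily. This lets us design the median lines first and find the voters at the end.

In Section 3 we build a finite weighted set of positions at which small deviations do badly on average. The advantage comes from a voter $O$ who lies on the median line for a whole arc of directions. A candidate at $O$ beats an opponent who moves away in such a direction, and also one who moves in the opposite direction. We spread this advantage over all directions by chains of reflections.

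In Section 4 we add a measure close to a line segment, which carries most of Bob's probability and defeats all other deviations. Section 5 deals with $d>2$.

\section{Median lines}

Until Section 5 we work in $\R^2$. A \emph{rule} is a bounded function $m$ on the unit circle, with finitely many discontinuities, such that $m(-u)=-m(u)$. We extend it by $m(tu)=tm(u)$ for $t\geq0$. We say that $z$ \emph{beats} $y$ under $m$ if
\begin{equation}\label{eq:beats}
m(y-z)<\tfrac12\big(|y|^2-|z|^2\big).
\end{equation}
If $u$ is the unit vector along $y-z$, this reads $m(u)<\ip{u}{y+z}/2$. For $m=\ip{\cdot}{v}$, it says that $v$ is closer to $z$ than to $y$. For $|S|$ odd, let $m_S(u)$ be the median of the numbers $\ip uv$, $v\in S$.

\begin{obs}
The point $z$ beats $y$ under $m_S$ if and only if more than half of the voters are strictly closer to $z$ than to $y$. In that case $P(y,z)=-1$.
\end{obs}

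The next lemma plays the part that McGarvey's theorem \cite{McG} plays for finite tournaments. Its proof uses the familiar device of rotating a halving line \cite{Lovasz}.

\begin{lemma}\label{lem:real}
Every continuous piecewise linear rule $m$ equals $m_S$ for some finite set $S$ of distinct points with $|S|$ odd.
\end{lemma}

\begin{proof}
Start with the set $S$ of gradients of the linear pieces of $m$, and put
\[
\Delta(u)=\sum_{v\in S}\sgn\big(\ip uv-m(u)\big).
\]
For all but finitely many unit vectors $u$, exactly one term is zero. So $\Delta$ is an odd step function on the circle, and its jumps are even.

Suppose that it jumps at $u_0$. Take $p_0$ with $\ip{u_0}{p_0}=m(u_0)$, a unit vector $\tau\perp u_0$, and $p=p_0+R\tau$. The function $\ip u{p_0}-m(u)$ is Lipschitz and vanishes at $\pm u_0$, so it is $O(|\ip u\tau|)$. Hence, for large $R$, the function $\ip up-m(u)$ has the sign of $\ip u\tau$ for every $u$. Adding $p$ to $S$ therefore changes the jump at $u_0$ by $2$ or $-2$, depending on the choice of $\tau$, and changes no jump except those at $\pm u_0$.

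By adding finitely many distinct points in this way we remove all the jumps. Then $\Delta$ is constant outside a finite set, and the constant is zero because $\Delta$ is odd. So $|S|$ is odd and $m_S=m$ outside a finite set of directions. By continuity, $m_S=m$.
\end{proof}

By a \emph{cone} we mean a closed convex cone with apex $0$ and angle strictly between $0^\circ$ and $180^\circ$. Let $K$ be a cone and suppose that $x-z\in\inte K$. The rays from $x$ along the two outer normals of $K$ meet the perpendicular bisector of $x$ and $z$, at $v$ and $v'$ say, and
\[
K=\{w:\ip w{v-x}\leq0,\ \ip w{v'-x}\leq0\}.
\]
A rule $m$ \emph{links $x$ to $z$ with cone $K$} if $m(u)=\max(\ip uv,\ip u{v'})$ on an arc around the direction of $x-z$. This arc and its negative are the \emph{link arcs}. The \emph{reflected cone} $K'$ is the mirror image of $K$ in the line spanned by $x-z$.

\begin{lemma}\label{lem:link}
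Suppose that $m_S$ links $x$ to $z$ with cone $K$. Then $P(x,z)=1$. Moreover, the following hold for all $w\neq0$ that are small enough in terms of $x$, $z$ and the link arcs.
\begin{enumerate}[(i)]
\item If $w\in K$, then $z$ beats $x+w$.
\item If $w\notin K'$, then $x$ beats $z+w$.
\item If $w\in\inte K'$, then $z+w$ beats $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x'$ near $x$ and $z'$ near $z$, the point $z'$ beats $x'$ if both $v$ and $v'$ are closer to $z'$, and $x'$ beats $z'$ if at least one of them is closer to $x'$. Also $K'=\{w:\ip w{v-z}\geq0,\ \ip w{v'-z}\geq0\}$. This gives (i)--(iii).

Suppose that $n_x$ voters are closer to $x$, that $n_z$ are closer to $z$, and that $k$ lie on the bisector. The points $v,v'$ are voters, as they are gradients of $m_S$. Let $i$ voters on the bisector lie beyond $v$, and $j$ beyond $v'$, so that $k\geq i+j+2$. Turning the median line slightly each way gives
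\[
n_x+i=n_z+k-1-i,\qquad n_x+j=n_z+k-1-j .
\]
Hence $n_x-n_z=k-1-i-j\geq1$.
\end{proof}

\section{A local configuration}

In this section angles are measured from a fixed reference direction, and we identify a non-zero vector with its direction when convenient. Let $0<\gamma\leq1^\circ$ and put
\begin{gather*}
A_1=[-90^\circ+4\gamma,\,90^\circ-4\gamma],\qquad A_2=[90^\circ+\gamma,\,90^\circ+3\gamma],\\
A_3=[-90^\circ-3\gamma,\,-90^\circ-\gamma],\qquad A=A_1\cup A_2\cup A_3 .
\end{gather*}
Let $n_1$ be any direction in $[-10^\circ,10^\circ]$, and let $n_2,n_3$ be the midpoints of $A_2,A_3$. Fix a point $O$. Given a system of links on a set containing $O$, write $N(x)$ for the set of points linked to or from $x$, with the convention that $N(O)$ also contains $O$.

\begin{prop}\label{prop:local}
There are a finite set $X\ni O$, a system of links on $X$, and, for $x\in X$, weights $w_x>0$, vectors $d_x$ and numbers $k_x$, with the following properties.
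\begin{enumerate}[(a)]
\item $\sum_x w_xk_x+\sum_{x\neq O}w_x^2<0$.
\item The distances $|x-O|$ are distinct, and no two pairs of points span parallel lines. Each vector $x-O\ne0$ is within $2\gamma/3$ of some $n_i$. So is each vector $x-z$ with $z\in N(x)$ and $|x-O|>|z-O|$.
\item Suppose that $m_S$ has these links, and that $m_S(u)\leq\ip uO$ for all $u\notin A$. Then
\begin{equation}\label{eq:local}
\limsup_{\varepsilon\to0^+}\sum_{z\in N(x)}w_zP(y,z+\varepsilon d_z)\leq k_x
\end{equation}
for all $y$ in a disc centred at $x$, including $y=x$. The radius depends only on $X$ and the link arcs.
\end{enumerate}
The same holds after any dilation of $X$ about $O$.
\end{prop}

\begin{proof}
Let $\alpha=\gamma/20$. Choose cones $K_1,K_2,K_3$ of angle $180^\circ-2\alpha$ containing, respectively, the arcs
\[
[90^\circ+\gamma,\,270^\circ-\gamma],\qquad[-90^\circ-3\gamma,\,90^\circ-4\gamma],\qquad[-90^\circ+4\gamma,\,90^\circ+3\gamma].
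\]
Every direction lies in at least one $K_i$, every direction of $A$ lies in at least two, and $-n_i\in\inte K_i$.

\emph{Chains.} Fix $i$. A \emph{chain} is a sequence of sites $x_0=O$, $x_1=O+n_i$, $x_2,\dots,x_l$ and cones $C_0=K_i,C_1,\dots,C_l$, where $x_j-x_{j+1}\in\inte C_j$ and $C_{j+1}$ is the mirror image of $C_j$ in the line spanned by $x_j-x_{j+1}$. For $j\geq1$ we require this line to be within $\gamma/2$ of $n_i$. We claim that there is a chain with $x_l=x_1$, with any given axis for $C_l$ and any given parity of $l$, and with $x_2,\dots,x_l$ arbitrarily close to $x_1$.

A step along a line of angle $\phi$ changes the axis from $\chi$ to $2\phi-\chi$. It is allowed unless the line is within $\alpha$ of being perpendicular to the axis. Two steps, with angles $\phi$ and $\phi+\psi/2$, rotate the axis by $\psi$. If $|\psi|\leq\gamma$, then $\phi$ ranges over an interval of length at least $\gamma/2$, of which at most $4\alpha$ is forbidden. So by repeating this we can bring the axis to any direction.

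Take two distinct directions $e,e'$ within $\gamma/2$ of $n_i$. Bring the axis in turn to $e,-e,e',-e'$, each time making one step parallel to the axis, and finally bring it to the required direction. By choosing the lengths of these four steps we can arrange that $x_l=x_1$. Such a step leaves the cone unchanged, so splitting one in two changes the parity of $l$. Shrinking $x_2,\dots,x_l$ towards $x_1$ proves the claim.

Let $M>180^\circ/\alpha$ be an odd integer. For each $i$ take $M$ such chains, whose final axes are equally spaced around the circle. Let $l$ be odd for one of them, the \emph{special} chain, and even for the others. These chains share their site $x_1$, the \emph{source}, and their last site, the \emph{sink}. Apart from this, and the common site $O$, we regard all sites as different, even if their positions coincide. Widen each $C_j$ about its axis by $j$ times a fixed small angle, keeping all angles below $180^\circ-\alpha$.

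\emph{The set $X$.} Give $O$ weight $1$. Replace every other site by $T$ points of weight $1/T$, numbered $1,\dots,T$, where $T$ is a large multiple of $2M$. Link $O$ to every point of the $i$th source with cone $K_i$. In each chain, for $j\geq1$, link the $p$th point of $x_j$ to the $q$th point of $x_{j+1}$, with cone $C_j$, whenever $p\equiv q\pmod M$.

Move the points other than $O$ slightly into generic position. Then (b) holds, provided the chains were shrunk enough. Thanks to the widening, at each point the reflected cone of every incoming link is contained in the cone of every outgoing link.

If $x$ is an even-numbered point of a site $x_j$, where $j$ is odd and $x_j$ is not a sink, let $d_x$ be the axis of $C_j$. If $x$ belongs to a sink, let $d_x$ be the final axis of the special chain. Otherwise let $d_x=0$. Call $x$ \emph{displaced} if $d_x\neq0$. Put $k_x=-1/M$ on the sinks and $k_x=0$ elsewhere. Then $\sum w_xk_x=-3/M$, so (a) holds for large $T$.

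\emph{Proof of \eqref{eq:local} for $y=x+w$, $w\neq0$.} Since \eqref{eq:beats} is strict and $m_S$ is continuous, it is enough to count the points $z\in N(x)$ that beat $y$.

Let $x=O$. Each source with $w\in K_i$ beats $y$. If $w\in A$, there are at least two such sources. If $w\notin A$, there is at least one, and $O$ beats $y$ as well, since $m_S(w)\leq\ip wO$. In both cases at least half of the weight of $N(O)$ beats $y$.

Let $x\neq O$ lie outside the sinks. Its incoming and outgoing neighbours have equal total weight, namely $1$ at a source and $1/M$ elsewhere. If $w$ lies in no incoming reflected cone, then all the incoming neighbours beat $y$. Otherwise all the outgoing neighbours do.

Let $x$ belong to a sink. The reflected cones coming from each chain lie in a cone of angle $180^\circ-\alpha$ about its final axis. As $\alpha M>180^\circ$, the vector $w$ lies in at most $(M-1)/2$ of these $M$ cones. So the sum is at most $-1/M$.

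\emph{Proof of \eqref{eq:local} for $y=x$.} By Lemma \ref{lem:link}, $x$ loses to each undisplaced incoming neighbour. It also loses to each outgoing neighbour that is displaced into the interior of the reflected cone. Since $M$ is odd, exactly half of the neighbours of $x$ in any adjacent site are even-numbered.

The point $O$ draws with itself and loses to half of each source. A point of a non-sink site with $j$ odd loses to all its incoming neighbours. A point of a non-sink site with $j\geq2$ even loses to half of its incoming neighbours and to at least half of its outgoing ones; if the next site is the sink, then the chain is special and it loses to all the outgoing ones. In these cases the sum is at most $0$. Finally, a point of a sink loses to half of its neighbours in each ordinary chain and to all its neighbours in the special chain. This gives at most $-1/M$.
\end{proof}

\section{The result in two dimensions}

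We identify the horizontal axis with $\R$, and from now on measure angles from it. Let $h\in(1,3/2)$ be the solution of $\int_{-h}^0s^2(s+2)\,ds=\int_0^1s^2(s+2)\,ds$. Let $\beta$ be the probability measure on $\Gamma=[-h,1]$ whose density $f$ is proportional to $s^2(s+2)$.

\begin{obs}\label{obs:half}
The only closed interval of length at most $1$ with $\beta$-measure at least $1/2$ is $[0,1]$.
\end{obs}

Indeed, $\beta[s,s+1]<1/2$ for $s\leq-1$ and for $s>0$. On $[-1,0]$ this function of $s$ is convex, because $f$ decreases on $[-1,0]$ and increases on $[0,1]$.

Let $\lambda>0$ be a small parameter, and put $\rho=\lambda^{1/2}$ and $r=\lambda^{1/7}$. Let $E$ be the closed quadrilateral with vertices $(-h-\rho,0)$, $(1+\rho,0)$, $(0,\pm r)$. Define $E'\subset\inte E$ in the same way, using $\rho/2$ and $r/2$. We write $c,C$ for positive constants independent of $\lambda$, and $o(\cdot)$ refers to $\lambda\to0$. A direction is \emph{oblique} if it makes an angle between $25^\circ$ and $65^\circ$ with the horizontal line.

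\subsection{Random rules}

A \emph{random rule} is a probability distribution on finitely many rules. Let $p(y,z)$ be the probability that $z'$ beats $y'$ for all $(y',z')$ in some neighbourhood of $(y,z)$. Put
\[
\Psi(y,z)=1-2p(y,z),\qquad U(y)=\int\Psi(y,z)\,d\beta(z).
\]
The function $\Psi$ is upper semicontinuous. The \emph{default} random rule is $\ip\cdot v$, where $v$ is one of the two endpoints of $\Gamma$, chosen by a fair coin.

\begin{lemma}\label{lem:segment}
There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that the default rule is changed, at random but independently of the coin, on finitely many arcs of oblique directions of total length at most $\varepsilon_0$. Suppose that every changed value satisfies $|m(u)|\geq3$. Then we can make further random changes, with $|m(u)|=3$, in the directions $\pm(a,1)$, $3\leq a\leq4$, so that for $|y|\leq10$
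\[
U(y)\leq0,\qquad\text{and}\qquad U(y)\leq-c\lambda^{6/7}\quad\text{if }y\notin\inte E'.
\]
\end{lemma}

\begin{proof}
Let $\varphi(a)$ be the expectation of $\sgn m(a,1)$ times the indicator that this value has been changed. Then $\int|\varphi|\leq C\varepsilon_0$. Choose $\varphi$ to be constant on each quarter of $[3,4]$, in such a way that $\int a^j\varphi(a)\,da=0$ for $j=0,1,2,3$. This linear system is invertible, since a cubic with zero integral over four disjoint intervals is zero. So $|\varphi|\leq C\varepsilon_0\le1$ on $[3,4]$. On each quarter, independently of everything else, set $m(u)=3\sgn\varphi$ with probability $|\varphi|$.

Write $y=(\xi,q)$. Under the default rule $U(y)=-\beta(I)$, where $I$ is the interval of points of $\Gamma$ that are closer than $y$ to both endpoints. The changes alter $U(y)$ by at most $C\varepsilon_0|q|$.

If $\xi\in\Gamma$, let $\tau$ be its distance from the nearer endpoint. For $q\neq0$, the closure of $I$ contains $\xi$, we have $|I|\geq cq^2/(\tau+|q|)$, and $I$ lies within $q^2/(2\tau)$ of $\xi$. If $\xi\notin\Gamma$, then $I$ is adjacent to an endpoint and $|I|\geq c\operatorname{dist}(y,\Gamma)$. Always $\beta(I)\geq c|I|^3$, and $\beta(I)\geq c|I|$ if $|\xi|\geq1/2$.

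Suppose that $\xi\in\Gamma$ and $\tau\geq4|q|$. Every line through $y$ in a changed direction meets $\Gamma$, and does so outside $I$. So the changes alter $U(y)$ by exactly $q\int\varphi(a)f(\xi-aq)\,da$, which is zero as $f$ is a cubic. In all other cases the bounds above give $\beta(I)\geq c|q|$, because either $|\xi|\geq1/2$ or $|q|\geq1/8$. Thus, if $\varepsilon_0$ is small, $U(y)\leq-\beta(I)/2$ whenever $|y|\leq10$.

Now let $y\notin\inte E'$. If $\xi\in\Gamma$, then $|q|\geq cr(\tau+\rho)$, so $|I|\geq cr^2(\tau+\rho)$. This gives $\beta(I)\geq cr^6$ for $|\xi|\leq1/2$, and $\beta(I)\geq cr^2\rho$ otherwise. If $\xi\notin\Gamma$, then $\beta(I)\geq cr\rho$. Each bound is at least $c\lambda^{6/7}$.
\end{proof}

\subsection{Windows}

Call a point $x$ \emph{distant} if its distance $H$ from the horizontal axis is at least a large absolute constant $H_0$, and every line from $x$ to the disc $|z|\leq2$ is oblique.

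Let $x$ be distant and let $T\subset E$ be compact and convex. The \emph{window} of $(x,T)$ consists of the directions $\pm u$ for which the ray from $x$ in direction $u$ meets $T$. To \emph{aim $x$ at $T$} is to set
\[
m(u)=-m(-u)=\ip u{x+e}/2
\]
on the window, where $e$ is the first point of $T$ on the ray. Then $x$ beats every interior point of $T$.

Under this rule, a point $y$ with $|y|\geq10$ \emph{captures} $z\in\Gamma$ if $y-z$ lies in the window and $z$ does not beat $y$. Let $W_T(y)$ be the $\beta$-measure of the set of captured points. The next lemma says that $y$ cannot use the window much better than $x$ does.

\begin{lemma}\label{lem:window}
There are absolute constants $H_0$ and $\theta\in(0,1/4]$ such that the following hold for every distant $x$ and every $t=t(\lambda)=O(\lambda^{1/3})$.
\begin{enumerate}[(a)]
\item Let $\Pi$ be the closed half-plane containing $(1,0)$ that is bounded by the line through $x$ and $(t,0)$. Then $W_{E\cap\Pi}(y)\leq\beta[t,1]+o(\lambda)$, uniformly in $y$.
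\item Let $\Pi'$ be a closed half-plane with oblique boundary that meets the axis in $(-\infty,t]$ and does not contain $x$. Then
\[
W_{E\cap\Pi'}(y)+W_E(y)\leq\beta[-h,t]+1+o(\lambda),
\]
uniformly on a disc about $x$ whose radius does not depend on $\lambda$.
\item For $y\neq x$, both $W_{[0,1]}(y)$ and $\frac{1-\theta}2W_\Gamma(y)+\theta W_{[-h,0]}(y)$ are less than $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $x=(x_1,H)$. A point $y$ on or below the axis captures nothing: if the direction $u$ of $y-z$ is in the window, then $m(u)<0<\ip u{y+z}/2$. So write $y=x+(a,-g)$ with $g<H$.

For $s$ on the axis, let $u=(u_1,u_2)$ be the unit vector from $x$ towards $s$. The parallel ray from $y$ meets the axis at
\[
z=s+\sigma(s),\qquad\text{where }\sigma(s)=a-g(s-x_1)/H .
\]
A direct calculation gives $\ip u{y+z}-\ip u{x+s}=2\sigma(s)u_1+g/|u_2|$. So $y$ captures $z$ exactly when the ray from $x$ through $s$ meets $T$, first at $e$ say, and
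\begin{equation}\label{eq:capture}
\ip u{s-e}+2\sigma(s)u_1+g/|u_2|\geq0 .
\end{equation}
In that case $s\in[-h-\rho,1+\rho]$ and $|s-e|\leq Cr\,d(s)$, where $d(s)$ is the distance from $s$ to the nearer end of this interval. Hence
\begin{equation}\label{eq:back}
|g|\leq2|\sigma(s)|+Cr\,d(s)\qquad\text{if }g<0 .
\end{equation}
We treat (c) along with (a) and (b), as the case $\rho=r=t=0$.

\emph{Part (a) and the first half of (c).} The captured points lie in the interval $[t-p,\,1+\rho-q]$, where $p=-\sigma(t)$ and $q=-\sigma(1+\rho)$. Note that $p-q=-g(1+\rho-t)/H$. If some point is captured, then $|\sigma(s)|\leq4$ there, so $g\geq-9$ by \eqref{eq:back}. The interval then has length at most $1+10/H$.

Fix a small absolute constant $p_0$. By Observation \ref{obs:half} and compactness, if $H_0$ is large, the interval has measure at most $1/2-c$ unless $|p|,|q|\leq p_0$. So assume that $|p|,|q|\le p_0$. If $p\leq0$, then (a) is clear.

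Let $p>0$. We claim that all captured points are at most $1+\rho-p/2$. This is clear if $q\geq p/2$. Otherwise $g<0$, and $|\sigma|\leq6|g|/H$ on $[t,1+\rho]$. Then \eqref{eq:back} forces $d(s)\geq2|g|$ for small $r$, so $z\leq1+\rho-|g|\leq1+\rho-p$, proving the claim. Therefore
\[
W_{E\cap\Pi}(y)\leq\beta[t,1]+Cp(p+|t|)^2-c\max(p/2-\rho,0),
\]
with absolute constants $c,C$. If $p>4\rho$, the last term outweighs the middle one, since $p_0$ is small. If $p\leq4\rho$, the middle term is $O(\lambda^{7/6})$. This proves (a).

When $\rho=r=t=0$, the same estimate gives $W_{[0,1]}(y)<1/2$ for $p>0$. The inequality is clear if $p<0$, or if $p=0<q$. If $q<0=p$, then $g<0$ and $|\sigma|\leq|g|/H$ on $[0,1]$, so nothing is captured. If $p=q=0$, then $y=x$.

\emph{Part (b) and the second half of (c).} Let $D=|y-x|$ and $n=\max(\sigma(-h),-\sigma(1))$. Since $\sigma$ has slope $-g/H$, one of the following cases occurs.
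\begin{itemize}
\item Either $g\geq0$, or $g<0$ and $|\sigma(0)|\geq|g|/8$. Then $n\geq|\sigma(0)|/2$ and $n\geq cD/H$. No point within $n-2\rho$ of a certain end of $\Gamma$ is captured.
\item We have $g<0$ and $|\sigma(0)|<|g|/8$. Then $|\sigma|\leq|g|/4$ on $[-2,2]$, and $|g|\geq cD$. By \eqref{eq:back}, all captured points are at most $1+\rho-|g|$, and there are none if $r=0$.
\end{itemize}
For (c), only the first case matters. There $n>0$, and
\[
1-W_\Gamma(y)\geq c\min(n,1),\qquad W_{[-h,0]}(y)-1/2\leq C\min(n,1),
\]
with absolute constants. So (c) holds for a small absolute $\theta$.

For (b), let $D$ be small, and allow the constants to depend on $x$. Both cases give $1-W_E(y)\geq\max(cD-C\rho,0)$. Suppose that $z$ is captured with $T=E\cap\Pi'$. Since $x\notin\Pi'$, the ray from $x$ stays in $\Pi'$ after reaching $e$. By \eqref{eq:capture}, $\ip u{s-e}\geq-CD$. So $s$, and hence $z$, is within $CD$ of $\Pi'$. Thus
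\[
W_{E\cap\Pi'}(y)\leq\beta[-h,t]+CD(D+|t|)^2 .
\]
The last term is $O(\lambda^{7/6})$ if $D$ is at most a suitable constant times $\rho$. Otherwise it is at most $cD-C\rho$, provided $D$ is below a fixed constant.
\end{proof}

\subsection{The construction}

We start from the default rule and change it in four steps. Each constant is chosen after the ones before it, and $\lambda$ is chosen last.

\emph{Step 1: the point $O$.} Let $O=-L(\cos45^\circ,\sin45^\circ)$, where $L$ is large. Let $J$ be the arc near $135^\circ$ on which $-3\leq\ip uO\leq4$, and let $J'\subset J$ be the part on which $\ip uO\geq3$. Both have length $O(1/L)$. Set
\[
m(u)=-m(-u)=\max(3,\ip uO)\qquad(u\in J).
\]
Now $m(u)-\ip uO$ vanishes on $\pm J'$. Of the two remaining arcs, it is positive on the one containing $45^\circ$ and negative on the other.

Let $10\gamma$ be the length of $J'$. Apply Proposition \ref{prop:local}, with reference direction $90^\circ$ clockwise from the midpoint of $J'$, and with $n_1$ at $40^\circ$ to the horizontal. The positive arc lies in $A_1$, so
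\begin{equation}\label{eq:sign}
m(u)\leq\ip uO\qquad\text{for }u\notin\inte A .
\end{equation}

\emph{Step 2: auxiliary points.} Add a finite set $Y$ of points, whose directions from $O$ are within $1^\circ$ of $30^\circ$. Choose them so that the first sentence of Proposition \ref{prop:local}(b) holds for $X\cup Y$. Give them equal weights with total $w(Y)=w(X)/\theta$, and put $k_x=0$ and $N(x)=\emptyset$ for $x\in Y$. For $x\in X\cup Y$ define
\[
\kappa_x=k_x+w_x\mathbf 1_{x\neq O}+\sum_{z\in(X\cup Y)\setminus N(x)}w_z\sgn\big(|z-O|-|x-O|\big).
\]
The last terms cancel in $\sum w_x\kappa_x$. So, if $|Y|$ is large, Proposition \ref{prop:local}(a) gives $\sum w_x\kappa_x=-2\delta_0$ for some $\delta_0>0$. Let $\overline w=w(X\cup Y)$ and $o_x=-\kappa_x-\delta_0/\overline w$. Then
\begin{equation}\label{eq:budget}
o_x+\kappa_x=-\delta_0/\overline w,\qquad\sum_{x\in X\cup Y}w_xo_x=\delta_0 .
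\end{equation}

\emph{Step 3: windows.} Dilate $X\cup Y$ about $O$ by a large factor $G$. All its points are then distant. Let $\Omega_x$ be the set of directions of lines from $x$ to the disc $|z|\leq2$. The set $\Omega_O$ consists of two arcs of length $O(1/L)$, around $45^\circ$ and $225^\circ$. For $x\neq O$, the arcs of $\Omega_x$ have length $O(1/G)$ and tend to $\pm(x-O)$. They do not contain $\pm(x-O)$, since the line through $O$ and $x$ misses the disc. So for large $G$ the sets $\Omega_x$ are disjoint, no $\Omega_x$ contains the direction of a link, and no $\Omega_x$ with $x\neq O$ contains the direction of any pair from $X\cup Y$.

For $x\in X$, define $t_x=O(\lambda^{1/3})$ by $\beta[t_x,1]=(1+\lambda o_x)/2$. Let $\Pi_x$ be the half-plane of Lemma \ref{lem:window}(a) with $t=t_x$, and aim $x$ at $E\cap\Pi_x$. Let $\Pi'_x$ be the oppositely facing closed half-plane whose boundary is the parallel line through $(t_x+\lambda^2,0)$. The interiors of $\Pi_x$ and $\Pi_x'$ cover the plane. Their boundaries have directions close to $40^\circ$, $45^\circ$ or $135^\circ$, so $\Pi'_x$ contains no point of $Y$.

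Each $z\in Y$ is aimed independently at random. For each $x\in X$ it is aimed at $E\cap\Pi'_x$ with probability $w_x/w(Y)$; these probabilities sum to $\theta$. It is aimed at $E$ with probability $\theta_z$, where
\begin{equation}\label{eq:theta}
\theta_z+\sum_{x\in X}\frac{w_x}{w(Y)}\cdot\frac{1-\lambda o_x}2=\frac{1+\lambda o_z}2 .
\end{equation}
With the remaining probability it is not aimed. Note that $\theta_z\to(1-\theta)/2>\theta$ as $\lambda\to0$.

For $x\in X\cup Y$, let $V_x(y)$ be the expected value of $W_T(y)$, where $T$ is the target of $x$, counting $0$ if there is none. Parts (a) and (b) of Lemma \ref{lem:window} give
\begin{equation}\label{eq:near}
V_x(y)\leq(1+\lambda o_x)/2+o(\lambda)
\end{equation}
on a fixed disc about $x$. Let $V_x^0$ be the first function in Lemma \ref{lem:window}(c) if $x\in X$, and the second if $x\in Y$. Capturing is a closed condition, and the targets converge to $[0,1]$, $\Gamma$ or $[-h,0]$. So $V_x^0$ is upper semicontinuous, and $\limsup V_x(y')\leq V^0_x(y)$ as $(y',\lambda)\to(y,0)$. All these functions vanish outside a fixed bounded set.

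We claim that, for large $G$,
\begin{equation}\label{eq:far}
\sum_xV_x^0(y)<1/2\qquad\text{whenever }|y|\geq10\text{ and }y\notin X\cup Y .
\end{equation}
If $|y|\geq\sqrt G$ or $|y-O|\leq1$, the directions from $y$ to $\Gamma$ meet at most one $\Omega_x$, and Lemma \ref{lem:window}(c) applies. Otherwise $V_O^0(y)\leq1/2-c$ with $c$ independent of $G$, by compactness, while the other terms total $O(G^{-1/2})$. This proves the claim.

\emph{Step 4: links.} Change the rule so that it has the links of Proposition \ref{prop:local}, using short link arcs that are disjoint from each other and from every $\Omega_x$.

Outside the windows and link arcs $|m|\leq4$, so in those directions every $z\in\Gamma$ beats every $y$ with $|y|\geq10$. From a small neighbourhood of $x\in X\cup Y$, the segment $\Gamma$ is seen in no link arc, and in no $\Omega_{x'}$ with $x'\neq x$. From other points, the measure of the part of $\Gamma$ seen in link arcs tends to zero with the length of these arcs, uniformly on bounded sets. Very distant points are beaten by all of $\Gamma$, as $m$ stays bounded. So, by \eqref{eq:far} and compactness, we can fix the link arcs so that the following holds. For any small discs $D_x$ centred at the points $x\in X\cup Y$, there is $c>0$ such that, for small $\lambda$,
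\begin{equation}\label{eq:outside}
U(y)\leq-c\qquad\text{if }|y|\geq10\text{ and }y\notin\textstyle\bigcup_x\inte D_x .
\end{equation}

If $x,z\in X\cup Y$ are distinct and not linked, then $|m|\leq2L$ near the direction of $x-z$. On the other hand, $(|x|^2-|z|^2)/(2|x-z|)$ has order $G$ and has the sign of $|x-O|-|z-O|$. So, $G$ being large, the one nearer to $O$ beats the other, and this remains true if both are moved slightly. Fix disjoint closed discs $D_x$ small enough for this, for \eqref{eq:near}, and for Proposition \ref{prop:local}(c) with link arcs of half the length.

All changes so far were made on oblique arcs of total length less than $\varepsilon_0$, with $|m|\geq3$. We finish by making the further changes of Lemma \ref{lem:segment}, which do not affect the statements above.

Every value of the resulting random rule satisfies \eqref{eq:sign}. Indeed, each change after Step 1 is made on a pair of opposite arcs. One of the two lies in $\inte A$ and has $m(u)>\ip uO$, so the other has $m(u)<\ip uO$. For the links, and the windows of $X\setminus\{O\}$, this follows from Proposition \ref{prop:local}(b).

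\subsection{Counting the payoffs}

Let $\mu^0=\beta+\lambda\sum_{z\in Y}w_z\delta_z$, where $\delta_z$ is the unit mass at $z$. We cover the plane by finitely many closed sets $F$. To each we attach a number $R_F$, which will bound the payoff of a point of $F$ against $X$.
\begin{enumerate}[(I)]
\item $F=D_x$. Here $R_F$ is $\kappa_x$ with all terms involving the weights of points of $Y$ deleted.
\item $F$ is one of the closed pieces into which $E'$ is cut by the middle lines of the strips $\Pi_x\cap\Pi'_x$. Here $R_F=w(X)-2w(X_F)$, where $X_F=\{x\in X:F\subset\inte\Pi_x\}$.
\item $F$ is the closure of the rest of the plane. Here $R_F=w(X)$.
\end{enumerate}

\begin{prop}\label{prop:count}
For small $\lambda$ there is $\delta_1>0$ such that, for every $F$ and every $y\in F$,
\[
\int\Psi(y,z)\,d\mu^0(z)+\lambda R_F\leq-3\delta_1 .
\]
\end{prop}

\begin{proof}
In case (I), \eqref{eq:near} gives $U(y)\leq\lambda o_x+o(\lambda)$. The other terms total at most $\lambda\kappa_x$, because the points of $Y$ nearer to $O$ than $x$ beat $y$. By \eqref{eq:budget}, the sum is at most $-\lambda\delta_0/\overline w+o(\lambda)$.

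In case (II), $U(y)\leq0$ by Lemma \ref{lem:segment}. The point $y$ is interior to $E$, and to $E\cap\Pi'_x$ for every $x\in X\setminus X_F$. So
\[
w(X_F)+\sum_{z\in Y}w_z\,p(y,z)\geq w(X)+\sum_{z\in Y}w_z\theta_z=\frac{\overline w}2+\frac{\lambda\delta_0}2,
\]
by \eqref{eq:theta} and \eqref{eq:budget}. The sum is therefore at most $-\lambda^2\delta_0$.

In case (III), $U(y)\leq-c\lambda^{6/7}$ by Lemma \ref{lem:segment} and \eqref{eq:outside}. The other terms total at most $\lambda\overline w$.
\end{proof}

It remains to replace the random rule by a set of voters.

\begin{proof}[Proof of Theorem \ref{thm:main} for $d=2$]
Fix $\lambda$ and $\delta_1<1/3$ as in Proposition \ref{prop:count}. All the rules below are uniformly bounded, and all the measures are supported in a fixed bounded set. So any $y$ outside a certain large disc is beaten by every point of these supports, and we need only consider $y$ in that disc.

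First we smooth the measure. Let $\mu^1$ be the convolution of $\mu^0$ with a continuous probability density supported near $0$. Since $\Psi$ is bounded and upper semicontinuous, Proposition \ref{prop:count} holds for $\mu^1$, with $-2\delta_1$ on the right, if this support is small enough. Let $f_1$ be the density of $\mu^1$.

Next we remove the randomness. Let the random rule take the values $m^1,\dots,m^k$ with probabilities $p_1,\dots,p_k$. Cut a half-circle into $n$ equal arcs, and cut each of these into $k$ parts in the proportions $p_i$. Let $m_n$ equal $m^i$ on the $i$th parts and on their negatives. In polar coordinates about $y$, the $\mu^1$-measure of the set of points that beat $y$ under $m^i$ is $\int g_i(y,u)\,du$, where
\[
g_i(y,u)=\int_0^\infty\mathbf 1\big[m^i(u)<\ip uy-s/2\big]\,f_1(y-su)\,s\,ds .
\]
These functions are bounded, piecewise continuous in $u$, and continuous in $y$ uniformly in $u$. Hence the corresponding measure under $m_n$ tends to $\sum_ip_i\int g_i(y,u)\,du$, uniformly in $y$. This limit is at least $\int p(y,z)\,d\mu^1(z)$.

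Fix a large $n$. Choose a finite symmetric set of directions containing the directions of the links and the endpoints of the $A_i$. Let $m$ be the continuous piecewise linear rule that interpolates $m_n$ at these directions. As the set becomes dense, $m\to m_n$ uniformly away from the finitely many discontinuities. So, for a dense enough set,
\begin{equation}\label{eq:final}
\int\big(1-2\cdot\mathbf 1[z\text{ beats }y\text{ under }m]\big)\,d\mu^1(z)+\lambda R_F\leq-\delta_1\qquad(y\in F).
\end{equation}
Moreover $m$ keeps the following properties, which all the $m^i$ share.
\begin{itemize}
\item It satisfies \eqref{eq:sign}, and has the prescribed links on arcs of at least half the original length.
\item If $z\in X\setminus N(x)$ is nearer to $O$ than $x\in X\cup Y$, then $z$ beats every point of $D_x$.
\item If $F$ is of type (II), then each $x\in X_F$ beats every point of $F$. Here we use that $F$ is a compact subset of the interior of the target of $x$.
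\end{itemize}

By Lemma \ref{lem:real}, $m=m_S$ for a set $S$ of odd size. The three properties and Proposition \ref{prop:local}(c) give
\[
\limsup_{\varepsilon\to0^+}\sum_{z\in X}w_zP(y,z+\varepsilon d_z)\leq R_F\qquad(y\in F).
\]
Define the probability measures
\[
\mu_\varepsilon=\frac1{1+\lambda\overline w}\Big(\mu^1+\lambda\sum_{z\in X}w_z\,\delta_{z+\varepsilon d_z}\Big),
\]
and put $\delta=\delta_1/(2+2\lambda\overline w)$. Together with \eqref{eq:final}, the last inequality shows that
\[
\limsup_{\varepsilon\to0^+}\int P(a,b)\,d\mu_\varepsilon(b)\leq-2\delta\qquad\text{for every }a\in\R^2 .
\]
Let $\nu$ be any Borel probability measure. By Fatou's lemma, $\iint P\,d\mu_\varepsilon\,d\nu\leq-\delta$ for some $\varepsilon>0$. By Fubini's theorem, some $b$ satisfies $\int P(a,b)\,d\nu(a)\leq-\delta$.
\end{proof}

\section{The result in higher dimensions}

\begin{proof}[Proof of Theorem \ref{thm:main} for $d>2$]
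Place the planar set $S$ in a plane of $\R^d$, and let $\bar a$ be the orthogonal projection of $a$ onto that plane. Every voter is at least as close to $\bar a$ as to $a$, so $P(a,b)\leq P(\bar a,b)$. Now apply the planar case to the projection of $\nu$.
\end{proof}

\begin{remark}\label{rem:coin}
Suppose that equidistant voters toss independent fair coins, and that $P$ is the expected result. The theorem still holds. Apart from $P(O,O)=0$, which remains true, the tie rule was used only for the statement $P(x,z)=1$ in Lemma \ref{lem:link}. It is enough to make $P(x,z)$ close to $1$ for each link.

To do this, begin the proof of Lemma \ref{lem:real} with $k$ extra voters between $v$ and $v'$ for each link, none of them on the bisector of another link. They do not change the jump of $\Delta$ in the direction of any link. So the number $i$ of voters beyond $v$ does not depend on $k$. The proof of Lemma \ref{lem:link} shows that $x$ wins whenever it receives at least $i+1$ of the votes on the bisector. This has probability tending to $1$ as $k\to\infty$.
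\end{remark}

\begin{remark}
Our set $S$ is very large and our $\delta$ is very small, and we have not tried to estimate either. Lemma \ref{lem:real} produces many collinear triples, so the theorem says nothing about voters in general position. Nor does it cover candidates who maximize their margin of votes. It would be interesting to know the smallest number of voters for which the game has no value, and the largest possible $\delta$ in the plane.
\end{remark}

\end{document}
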